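\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbb X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\GLL}{\Gamma_{\mathrm{LL}}}
\newcommand{\GDM}{\Gamma_{\mathrm{DM}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}

\title[Langevin approximation of large static games]
{Short proofs for the Langevin approximation of equilibria in large games}
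\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tangpi and Touzi showed that the invariant measures of a McKean--Vlasov Langevin equation approach equilibria of a static mean field game at low temperature, and that strong displacement monotonicity yields exponential contraction and uniform-in-time propagation of chaos. We give short, self-contained proofs of both theorems. The first reduces to one integration by parts and a comparison of the masses of two balls. The second needs only the synchronous coupling and a telescoping sum of orthogonal terms. It then holds under fewer hypotheses, with explicit constants that do not involve the temperature, the dimension or any moment bound.
\end{abstract}

\maketitle

\section{Introduction}

Consider $N$ players, each of whom picks an action $x\in\R^d$ and pays $F(x,m)$, where $m$ is the empirical distribution of the other players' actions. For large $N$, Nash equilibria are modelled by \emph{mean field equilibria} \cite{LL,Card}: probability measures $m$ carried by the minimizers of $F(\cdot,m)$. Tangpi and Touzi \cite{TT} proposed to compute them by letting all players run a noisy gradient descent,
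\begin{equation}\label{eq:particles}
 dX^{i,N}_t=-\nabla_{\!x}F\Big(X^{i,N}_t,\frac1{N-1}\sum_{j\ne i}\delta_{X^{j,N}_t}\Big)dt+\sqrt{2\sigma}\,dW^i_t,\qquad i=1,\dots,N.
\end{equation}
Writing $m_{X_t}$ for the law of $X_t$, the infinite population version of this system is
\begin{equation}\label{eq:MV}
 dX_t=-\nabla_{\!x}F(X_t,m_{X_t})\,dt+\sqrt{2\sigma}\,dW_t .
\end{equation}
Their method rests on two theorems. One \cite[Theorem 3.6]{TT} treats the limit $\sigma\to0$, and the other \cite[Theorem 3.7]{TT} treats the limits $t\to\infty$ and $N\to\infty$. The purpose of this note is to simplify the proofs of both.

\subsection{Description of the results}
\begin{enumerate}
\item[(i)] Theorem \ref{thm:laplace} is \cite[Theorem 3.6]{TT}. The original proof imports an existence theorem for invariant measures \cite{Zhang}. It obtains tightness from a time-uniform moment estimate and the ergodic theorem, and it identifies the limit by selecting suitable level sets and estimating the partition function. Here one integration by parts gives existence and tightness together, and the one-line comparison \eqref{eq:balls} identifies the limit. For uniqueness we need neither a variational characterization of Gibbs measures nor the construction of a stationary coupling.
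\item[(ii)] Theorem \ref{thm:chaos} is a strengthening of \cite[Theorem 3.7]{TT}. We keep the synchronous coupling of the original proof and remove the four auxiliary results on which it relies: the existence theorem, the moment estimate, and two lemmas of Jackson and Tangpi \cite{JT}. Banach's fixed point theorem and a few lines of $L^2$ estimates suffice. Dissipativity and the Lipschitz continuity of the measure derivatives are no longer assumed.
\item[(iii)] Corollary \ref{cor:approx} gives the resulting approximation of equilibria by a direct application of It\^o's formula. This replaces an argument through Brenier's theorem in \cite[Section 6]{TT}.
\end{enumerate}
Apart from textbook calculus and probability, we use only the four classical facts stated in Section \ref{sec:facts}.

\subsection{Related literature}
The individual tools have precedents. Schauder's theorem is used to produce stationary laws of nonlinear diffusions by Herrmann and Tugaut \cite{HT} and by Zhang \cite{Zhang}. Conforti, Kazeykina and Ren \cite{CKR} treat entropy-regularized games through fixed points and monotonicity. Uniqueness of monotone equilibria goes back to Lasry and Lions \cite{LL}, and we prove it in the usual way, as does \cite{TT}. Low temperature limits of Gibbs measures were studied by Hwang \cite{Hwang}. The comparison \eqref{eq:balls} is a continuous form of the argument by which McKelvey and Palfrey \cite{MP} pass from logit equilibria to Nash equilibria in finite games.

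The synchronous coupling is classical, see Sznitman \cite{Sznitman} and Malrieu \cite{Malrieu}, and so is the deduction of an invariant measure from contraction, see Wang \cite{Wang}. From \cite{TT} we take the idea of applying displacement monotonicity to two empirical measures. The telescoping in Lemma \ref{lem:LLN} was used by Jourdain and Tse \cite{JoT} to prove a central limit theorem. For smoother drifts, dimension-free rates of chaos were obtained by Szpruch and Tse \cite{ST}, and sharp rates by Arnese and Lacker \cite{AL}. Finally, Bayraktar, Ekren, Vy and Zhang \cite[Section 1.1]{BEVZ} observed that strong displacement monotonicity forces the equilibrium to be a Dirac mass. We use their argument in Corollary \ref{cor:approx}.

\subsection{Outline of the paper}
Section \ref{sec:framework} fixes the setting and Section \ref{sec:results} contains the statements. Sections \ref{sec:laplace} and \ref{sec:chaos} prove the two theorems and can be read independently. Section \ref{sec:approx} proves the corollary.

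\section{The framework}\label{sec:framework}

\subsection{Notations}
Let $\cP_2(\R^d)$ be the set of probability measures with $|m|_2^2:=\int|x|^2m(dx)<\infty$, and let $\cW_p$ be the $p$-Wasserstein distance. A random vector $\xi$ has law $\cL(\xi)$ and norm $\|\xi\|_2:=\E[|\xi|^2]^{1/2}$. For $N\ge2$ and $\bx\in(\R^d)^N$, we write $\mu^N_\bx:=\frac1N\sum_i\delta_{x^i}$ and $\mu^{-i}_\bx:=\frac1{N-1}\sum_{j\ne i}\delta_{x^j}$, so that
\begin{equation}\label{eq:loo}
 \mu^N_\bx-\mu^{-i}_\bx=\tfrac1N\big(\delta_{x^i}-\mu^{-i}_\bx\big).
\end{equation}
The linear functional derivative is denoted by $\delta_m$. Thus $\frac{d}{ds}f(m_s)=\int\delta_mf(m_s,y)(m_1-m_0)(dy)$ along any segment $m_s=(1-s)m_0+sm_1$. Its iterate is $\delta^2_{mm}$.

Throughout, $F:\R^d\times\cP_2(\R^d)\to\R$ is $C^2$ in $x$, and $b:=\nabla_{\!x}F$ satisfies
\begin{equation}\label{eq:lip}
 |b(x,m)-b(x',m')|\le L\big(|x-x'|+\cW_2(m,m')\big).
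\end{equation}
The $W^i$ are independent Brownian motions, and the initial conditions are square integrable and independent of them. We put $\X_t:=(X^{1,N}_t,\dots,X^{N,N}_t)$. A measure $m\in\cP_2(\R^d)$ is \emph{invariant} for \eqref{eq:MV} if $m_{X_0}=m$ implies $m_{X_t}=m$ for all $t$.

\subsection{Classical facts}\label{sec:facts}
\begin{enumerate}
\item[(F1)] Under \eqref{eq:lip}, equations \eqref{eq:particles} and \eqref{eq:MV} have unique strong solutions, whose suprema over bounded time intervals are square integrable. The law of a solution is determined by its initial law \cite[Section 4.2]{CD}.
\item[(F2)] The space $(\cP_2(\R^d),\cW_2)$ is complete, and optimal couplings exist. Each set $\{m:|m|_2^2\le R\}$ is weakly compact, and its weak topology is metrized by $\cW_p$ for $1\le p<2$ \cite[Chapters 4 and 6]{Villani}.
\item[(F3)] (Schauder--Tychonoff) A continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point \cite[Theorem 5.28]{Rudin}.
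\item[(F4)] Let $f\in C^2(\R^d)$ have a Lipschitz gradient, and let $e^{-f/\sigma}$ be integrable. Then the ordinary diffusion $dY_t=-\nabla f(Y_t)dt+\sqrt{2\sigma}dW_t$ has exactly one invariant probability measure, whose density is proportional to $e^{-f/\sigma}$ \cite[Theorem 2.1]{RT}.
\end{enumerate}

\section{Symmetric games and their mean field limit}\label{sec:results}

\subsection{Equilibria and assumptions}

\begin{definition}
A vector $\bx\in(\R^d)^N$ is an \emph{$\varepsilon$-Nash equilibrium} if $F(x^i,\mu^{-i}_\bx)\le F(y,\mu^{-i}_\bx)+\varepsilon$ for all $i$ and $y$. It is a \emph{Nash equilibrium} if this holds with $\varepsilon=0$. A measure $m\in\cP_2(\R^d)$ is a \emph{mean field equilibrium} (MFE) if $\supp m\subset\argmin F(\cdot,m)$.
\end{definition}

Our standing hypotheses and the next two conditions are all part of \cite[Assumption 3.3]{TT}.

\begin{assumption}\label{ass}
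There are $p\in[1,2)$, $\alpha>0$ and $C_F,C_1,C_2\ge0$ such that, for all $x,m,m'$,
\begin{enumerate}
\item[(i)] $|F(x,m)-F(x,m')|\le C_F\cW_p(m,m')$;
\item[(ii)] $2x\cdot b(x,m)\ge\alpha|x|^2-C_1+C_2(|x|^2-|m|_2^2)$.
\end{enumerate}
\end{assumption}

\begin{definition}
For $m,m'\in\cP_2(\R^d)$ and a coupling $\pi$ of $m$ and $m'$, set
\begin{align*}
 \GLL(m,m')&:=\int[F(x,m)-F(x,m')]\,(m-m')(dx),\\
 \GDM(\pi)&:=\int(x-x')\cdot[b(x,m)-b(x',m')]\,\pi(dx,dx').
\end{align*}
We call $F$ \emph{strictly Lasry--Lions monotone} if $\GLL(m,m')>0$ whenever $m\ne m'$, and \emph{strictly displacement monotone} if $\GDM(\pi)>0$ whenever $m\ne m'$. We call it \emph{$\ell$-displacement monotone} if $\GDM(\pi)\ge\ell\int|x-x'|^2d\pi$ for all $m,m',\pi$.
\end{definition}

If $X$ and $X'$ solve \eqref{eq:MV} with the same Brownian motion, the noise cancels in $X-X'$, and so
\begin{equation}\label{eq:sync}
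 \frac{d}{dt}\E|X_t-X'_t|^2=-2\,\GDM\big(\cL(X_t,X'_t)\big).
\end{equation}

\subsection{Main results}

\begin{theorem}\label{thm:laplace}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(i)] For each $\sigma>0$, equation \eqref{eq:MV} has an invariant measure $m^\sigma$, and every such measure satisfies $|m^\sigma|_2^2\le R_\sigma:=(C_1+2\sigma d)/\alpha$. In particular $(m^\sigma)_{0<\sigma\le1}$ is tight. All its accumulation points as $\sigma\to0$ are MFE.
\item[(ii)] If $F$ is strictly Lasry--Lions monotone or strictly displacement monotone, then $m^\sigma$ is unique, there is a unique MFE $m^0$, and $\cW_p(m^\sigma,m^0)\to0$ as $\sigma\to0$.
\item[(iii)] Let $m^0$ be any MFE, and let $\xi^1,\xi^2,\dots$ be independent $\supp m^0$-valued random variables with law $m^0$. Let $A$ be the almost sure event that $\frac1N\sum_{i\le N}\delta_{\xi^i}\to m^0$ weakly. For every $\omega\in A$, the vector $(\xi^1,\dots,\xi^N)(\omega)$ is an $\varepsilon^N(\omega)$-Nash equilibrium, with $\varepsilon^N(\omega)\to0$.
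\end{enumerate}
\end{theorem}

The second theorem does not require Assumption \ref{ass}.

\begin{theorem}\label{thm:chaos}
Let $F$ be $\ell$-displacement monotone with $\ell>0$, and let $\sigma>0$.
\begin{enumerate}
\item[(i)] Equation \eqref{eq:MV} has a unique invariant measure $m^\sigma$, and
\[
 \cW_2(m_{X_t},m^\sigma)\le e^{-\ell t}\,\cW_2(m_{X_0},m^\sigma),\qquad t\ge0.
\]
\item[(ii)] Suppose that $\delta_mb$ and $\delta^2_{mm}b$ exist and are bounded in norm by $K$. Let $X^1,\dots,X^N$ solve \eqref{eq:MV} with noises $W^1,\dots,W^N$ and i.i.d.\ initial conditions, and put $\eta_N:=\max_i\|X^{i,N}_0-X^i_0\|_2$. Then, for every $i\le N$,
\[
 \sup_{t\ge0}\|X^{i,N}_t-X^i_t\|_2\le\Big(1+\frac L\ell\Big)\Big(\eta_N+\frac{6K}{\ell\sqrt N}\Big).
\]
In particular, $\sup_NN\eta_N^2<\infty$ implies $\sup_N\sup_{t\ge0}N\,\E|X^{1,N}_t-X^1_t|^2<\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
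In three places we have worded the statements according to what the proofs in \cite{TT} establish.

(a) Definition 3.2 of \cite{TT} is printed with the equality $\supp m=\argmin F(\cdot,m)$, but the proof there verifies the inclusion. With equality, Theorem \ref{thm:laplace}(i) would be false. To see this, take $d=1$ and $F(x,m)=V(x)$, where $V\ge0$ is smooth, vanishes only at $\pm1$, and equals $(x-1)^4$ near $1$, $(x+1)^2$ near $-1$ and $x^2$ near infinity. The two wells contribute amounts of order $\sigma^{1/4}$ and $\sigma^{1/2}$ to $\int e^{-V/\sigma}$, so $m^\sigma\to\delta_1$.

(b) As in \cite[Section 4]{TT}, tightness refers to $\sigma\in(0,1]$, and $\varepsilon^N$ depends on the sample. Requiring $\xi^i\in\supp m^0$ discards only a null set.

(c) As in \cite[Section 5]{TT}, each $X^{i,N}_0$ is compared with its own independent copy $X^i_0$ of $X_0$. We impose no exchangeability on the $X^{i,N}_0$.
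\end{remark}

The same computations quantify the approximation of equilibria.

\begin{corollary}\label{cor:approx}
Let Assumption \ref{ass} hold and let $F$ be $\ell$-displacement monotone with $\ell>0$. Then the unique MFE is a Dirac mass $m^0=\delta_{x^*}$, and:
\begin{enumerate}
\item[(i)] $\cW_2(m_{X_t},m^0)\le e^{-\ell t}\cW_2(m_{X_0},m^0)+\sqrt{\sigma d/\ell}$;
\item[(ii)] if $|\delta_mb|\le K$, then $r(t):=\|\cW_2(\mu^N_{\X_t},m^0)\|_2$ satisfies $r(t)\le e^{-\ell t}r(0)+\frac{2K}{\ell N}+\sqrt{\sigma d/\ell}$;
\item[(iii)] $(x^*,\dots,x^*)$ is a Nash equilibrium, and it is the only one when $N>1+L^2/\ell^2$.
\end{enumerate}
\end{corollary}

\begin{remark}
Parts (i) and (ii) correspond to \cite[Theorem 3.9]{TT}, where the temperature term is printed as $C\sigma/\ell$. The square root is necessary, since $\cW_2(m^\sigma,m^0)=\sqrt{\sigma d/\ell}$ for $F(x,m)=\ell|x|^2/2$. Part (iii) implies \cite[Theorem 3.10(i)]{TT}, because the distance estimated there vanishes for large $N$. We do not revisit the complementary results \cite[Theorem 3.10(ii) and Proposition 3.13]{TT}.
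\end{remark}

\section{Invariant measures and mean field equilibria}\label{sec:laplace}

Fix $m\in\cP_2(\R^d)$. Assumption \ref{ass}(ii) gives $x\cdot b(x,m)\ge\frac\alpha4|x|^2$ for large $|x|$. Integrating along rays, we find a constant $c_m$ with
\begin{equation}\label{eq:coercive}
 F(x,m)\ge\tfrac\alpha8|x|^2-c_m,\qquad x\in\R^d.
\end{equation}
We may therefore define $G_\sigma(m)\in\cP_2(\R^d)$ as the probability measure with density proportional to $e^{-F(\cdot,m)/\sigma}$. A process whose marginals all equal $m$ solves \eqref{eq:MV} exactly when it solves the equation in (F4) with $f=F(\cdot,m)$. Hence
\begin{equation}\label{eq:fixed}
 m\text{ is invariant for \eqref{eq:MV}}\iff m=G_\sigma(m).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:laplace}(i)]
\textbf{1.} \emph{Existence and tightness.} By \eqref{eq:lip} and \eqref{eq:coercive}, the vector field $xe^{-F(x,m)/\sigma}$ and its divergence have Gaussian decay. The divergence thus integrates to zero, which reads $\int x\cdot b(x,m)\,G_\sigma(m)(dx)=\sigma d$. Integrating Assumption \ref{ass}(ii) against $G_\sigma(m)$ now gives
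\begin{equation}\label{eq:moment}
 (\alpha+C_2)\,|G_\sigma(m)|_2^2\le\alpha R_\sigma+C_2|m|_2^2 .
\end{equation}
So the convex, weakly compact set $\cK_\sigma:=\{m:|m|_2^2\le R_\sigma\}$ contains every fixed point of $G_\sigma$ and is mapped into itself. Assumption \ref{ass}(i) gives $G_\sigma(m')\le e^{2C_F\cW_p(m,m')/\sigma}G_\sigma(m)$ for all $m,m'$, so $G_\sigma$ is weakly continuous on $\cK_\sigma$ by (F2). It has a fixed point by (F3), applied in the space of finite signed measures with the topology of weak convergence.

\smallskip
\textbf{2.} \emph{Identification of the limit.} Let $m^\sigma\to m^0$ weakly along a sequence $\sigma\to0$. By (F2) and Assumption \ref{ass}(i), we have $m^0\in\cK_1$ and $F(\cdot,m^\sigma)\to F(\cdot,m^0)$ uniformly. Suppose that $F(x,m^0)>F(y,m^0)$. Then there are $\delta>0$ and an open ball $B$ around the origin such that $F(x+h,m^\sigma)\ge F(y+h,m^\sigma)+\delta$ for all $h\in B$ and all small $\sigma$ in the sequence. Since $m^\sigma=G_\sigma(m^\sigma)$,
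\begin{equation}\label{eq:balls}
 m^\sigma(x+B)\le e^{-\delta/\sigma}\,m^\sigma(y+B)\le e^{-\delta/\sigma}.
\end{equation}
As $x+B$ is open, $m^0(x+B)\le\liminf m^\sigma(x+B)=0$. Thus $x\notin\supp m^0$, and $m^0$ is an MFE.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:laplace}(ii)]
\emph{Case 1: strict Lasry--Lions monotonicity.} Let $m,m'$ be invariant, with densities $\rho,\rho'$. By \eqref{eq:fixed}, the bounded function $F(\cdot,m)-F(\cdot,m')$ equals $-\sigma\log(\rho/\rho')$ up to a constant. Hence $\GLL(m,m')=-\sigma\int(\rho-\rho')\log(\rho/\rho')\,dx\le0$. If instead $m,m'$ are MFE, then
\[
 \GLL(m,m')=\int F(\cdot,m)\,d(m-m')+\int F(\cdot,m')\,d(m'-m)\le0,
\]
because both terms are nonpositive. In either situation $m=m'$.

\smallskip
\emph{Case 2: strict displacement monotonicity.} Suppose that $m\ne m'$ are invariant, and start $(X,X')$ in \eqref{eq:sync} from an optimal coupling of them. The derivative in \eqref{eq:sync} is negative at all times, which gives the contradiction
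\[
 \cW_2^2(m,m')\le\E|X_1-X'_1|^2<\E|X_0-X'_0|^2=\cW_2^2(m,m').
\]
If $m,m'$ are MFE, then $b(\cdot,m)=0$ on $\supp m$ and $b(\cdot,m')=0$ on $\supp m'$. So $\GDM(m\otimes m')=0$, and $m=m'$.

\smallskip
In both cases, part (i) shows that $(m^\sigma)_{\sigma\le1}$ lies in the $\cW_p$-compact set $\cK_1$ and that its only accumulation point as $\sigma\to0$ is the unique MFE. It therefore converges to it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:laplace}(iii)]
By \eqref{eq:coercive}, the set $\supp m^0\subset\argmin F(\cdot,m^0)$ has finite diameter $D$. Let $\bx:=(\xi^1,\dots,\xi^N)(\omega)$. By \eqref{eq:loo}, one obtains $\mu^N_\bx$ from $\mu^{-i}_\bx$ by moving a mass $1/N$ over distances at most $D$. Since $x^i$ minimizes $F(\cdot,m^0)$, Assumption \ref{ass}(i) gives, for all $i$ and $y$,
\[
 F(x^i,\mu^{-i}_\bx)-F(y,\mu^{-i}_\bx)\le2C_F\cW_p(\mu^{-i}_\bx,m^0)
 \le2C_F\big(\cW_p(\mu^N_\bx,m^0)+DN^{-1/p}\big)=:\varepsilon^N(\omega).
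\]
All these measures live on one bounded set, so $\varepsilon^N(\omega)\to0$ for $\omega\in A$ by (F2).
\end{proof}

\section{Contraction and uniform propagation of chaos}\label{sec:chaos}

In this section $F$ is $\ell$-displacement monotone with $\ell>0$.

\begin{proof}[Proof of Theorem \ref{thm:chaos}(i)]
By (F1), the maps $S_t:m_{X_0}\mapsto m_{X_t}$ form a semigroup on $\cP_2(\R^d)$. Starting \eqref{eq:sync} from an optimal coupling gives $\cW_2(S_tm,S_tm')\le e^{-\ell t}\cW_2(m,m')$. By Banach's theorem, $S_1$ has a unique fixed point $m^\sigma$. Each $S_tm^\sigma$ is also fixed by $S_1$, so it equals $m^\sigma$. Thus $m^\sigma$ is the unique invariant measure, and the estimate is the case $m'=m^\sigma$.
\end{proof}

For part (ii) we record two instances of monotonicity:
\begin{gather}
 \sum_{i=1}^N(x^i-y^i)\cdot[b(x^i,\mu^N_\bx)-b(y^i,\mu^N_\by)]\ge\ell\sum_{i=1}^N|x^i-y^i|^2,\label{eq:monoN}\\
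 (x-y)\cdot[b(x,m)-b(y,m)]\ge\ell|x-y|^2.\label{eq:mono1}
\end{gather}
The first is the choice $\pi=\frac1N\sum_i\delta_{(x^i,y^i)}$. For the second, choose $\pi=(1-s)\cL(\xi,\xi)+s\delta_{(x,y)}$ with $\cL(\xi)=m$, divide by $s$, and let $s\to0$ using \eqref{eq:lip}. We also need a form of Gronwall's inequality and a law of large numbers.

\begin{lemma}\label{lem:gronwall}
Let $a,\tau\ge0$, and let $u\ge0$ be locally absolutely continuous with $u'\le-2\ell u+2a\sqrt u+2\tau$. Then $\sqrt{u(t)}\le e^{-\ell t}\sqrt{u(0)}+c$, where $c:=a/\ell+\sqrt{\tau/\ell}$.
\end{lemma}

\begin{proof}
Wherever $v:=\sqrt u$ exceeds $c$, we have $v'\le-\ell v+a+\tau/v\le-\ell(v-c)$. Hence $e^{\ell t}(v-c)^+$ is nonincreasing.
\end{proof}

\begin{lemma}\label{lem:LLN}
Let $|\delta_mb|,|\delta^2_{mm}b|\le K$, and let $\boldsymbol\xi=(\xi^1,\dots,\xi^N)$ be i.i.d.\ with law $m\in\cP_2(\R^d)$. Then $\|b(\xi^i,\mu^N_{\boldsymbol\xi})-b(\xi^i,m)\|_2\le4K/\sqrt N$ for every $i$.
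\end{lemma}

\begin{proof}
By symmetry, take $i=1$. The probability measures $\nu_k:=m+\frac1N\sum_{j\le k}(\delta_{\xi^j}-m)$ lead from $\nu_0=m$ to $\nu_N=\mu^N_{\boldsymbol\xi}$ in steps of total variation norm at most $2/N$. Taylor's formula on the segment from $\nu_{k-1}$ to $\nu_k$ gives
\[
 \Big|b(\xi^1,\nu_k)-b(\xi^1,\nu_{k-1})-\frac{D_k}N\Big|\le\frac{2K}{N^2},
 \qquad D_k:=\int\delta_mb(\xi^1,\nu_{k-1},y)\,(\delta_{\xi^k}-m)(dy).
\]
Each $D_k$ is a function of $\xi^1,\dots,\xi^k$ bounded by $2K$, and for $k\ge2$ it has mean zero given $\xi^1,\dots,\xi^{k-1}$. So $D_1,\dots,D_N$ are orthogonal in $L^2$. Summing over $k$ yields the bound $2K/\sqrt N+2K/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chaos}(ii)]
Let $\Delta^i:=X^{i,N}-X^i$, and let $\mu_t$ and $\tilde\mu_t$ be the empirical measures of $(X^{j,N}_t)_{j\le N}$ and $(X^j_t)_{j\le N}$. Then
\begin{equation}\label{eq:delta}
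 \frac{d}{dt}\Delta^i_t=-\big[b(X^{i,N}_t,\mu_t)-b(X^i_t,\tilde\mu_t)\big]+e^i_t,
\end{equation}
where
\[
 e^i_t:=\big[b(X^{i,N}_t,\mu_t)-b(X^{i,N}_t,\mu^{-i}_{\X_t})\big]+\big[b(X^i_t,m_{X^i_t})-b(X^i_t,\tilde\mu_t)\big].
\]
The first bracket in $e^i_t$ is bounded by $2K/N$ because of \eqref{eq:loo}, and Lemma \ref{lem:LLN} applies to the second. So $\|e^i_t\|_2\le a:=6K/\sqrt N$.

Put $u_i(t):=\E|\Delta^i_t|^2$ and $u:=\frac1N\sum_iu_i$. Multiply \eqref{eq:delta} by $2\Delta^i_t$, take expectations and average over $i$. By \eqref{eq:monoN} and the Cauchy--Schwarz inequality, $u'\le-2\ell u+2a\sqrt u$. Lemma \ref{lem:gronwall} gives
\[
 \|\cW_2(\mu_t,\tilde\mu_t)\|_2\le\sqrt{u(t)}\le M:=\eta_N+a/\ell,\qquad t\ge0.
\]
By \eqref{eq:lip}, replacing $\tilde\mu_t$ with $\mu_t$ in the bracket of \eqref{eq:delta} therefore costs at most $LM$ in $L^2$. Using \eqref{eq:mono1} for a single index $i$, we get $u_i'\le-2\ell u_i+2(a+LM)\sqrt{u_i}$. Lemma \ref{lem:gronwall} now gives $\sqrt{u_i(t)}\le\eta_N+(a+LM)/\ell=(1+L/\ell)M$.
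\end{proof}

\section{Approximating the equilibria}\label{sec:approx}

\begin{proof}[Proof of Corollary \ref{cor:approx}]
Since $\ell>0$, the function $F$ is strictly displacement monotone, so Theorem \ref{thm:laplace} provides a unique MFE $m^0$. Following \cite{BEVZ}, we note that $\ell\iint|x-x'|^2m^0(dx)m^0(dx')\le\GDM(m^0\otimes m^0)=0$. Hence $m^0=\delta_{x^*}$, with $b(x^*,\delta_{x^*})=0$.

(i) Let $u(t):=\E|X_t-x^*|^2=\cW_2^2(m_{X_t},m^0)$. It\^o's formula gives
\[
 u'=-2\,\GDM(m_{X_t}\otimes\delta_{x^*})+2\sigma d\le-2\ell u+2\sigma d,
\]
and Lemma \ref{lem:gronwall} applies.

(ii) Apply It\^o's formula to $u(t):=r(t)^2=\frac1N\sum_i\E|X^{i,N}_t-x^*|^2$. By \eqref{eq:loo}, replacing $\mu^{-i}_{\X_t}$ with $\mu^N_{\X_t}$ changes each drift by at most $2K/N$. Then \eqref{eq:monoN} with $\by=(x^*,\dots,x^*)$ gives $u'\le-2\ell u+\frac{4K}N\sqrt u+2\sigma d$, and Lemma \ref{lem:gronwall} applies again.

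(iii) At $(x^*,\dots,x^*)$ every player faces $m^0$, so this is a Nash equilibrium. Any Nash equilibrium $\bx$ satisfies $b(x^i,\mu^{-i}_\bx)=0$ for all $i$. The measures $\mu^{-i}_\bx$ and $\mu^{-j}_\bx$ differ only in the position of one atom of mass $1/(N-1)$. So \eqref{eq:mono1} and \eqref{eq:lip} give
\[
 \ell|x^i-x^j|\le|b(x^i,\mu^{-i}_\bx)-b(x^j,\mu^{-i}_\bx)|
 =|b(x^j,\mu^{-j}_\bx)-b(x^j,\mu^{-i}_\bx)|\le\frac{L\,|x^i-x^j|}{\sqrt{N-1}}.
\]
If $N>1+L^2/\ell^2$, all the $x^i$ coincide. Then $\delta_{x^1}$ is an MFE, so $x^1=x^*$.
\end{proof}

\end{document}
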